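# Integral Feedback Loses the Dimension-Free $O(1/k)$ Rate of Constrained Optimal Consensus Under a Balanced Directed Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how fast projection-based optimal consensus algorithms with integral feedback and a constant step-size approach the optimal solution under a strongly connected balanced directed graph. The objectives are smooth and strongly convex, the local constraints are convex, and Lagrange multipliers exist. Rates are worst-case, with constants independent of the dimension. We show that the direction of the edges changes the exponent of the rate. For a recent relative-state algorithm with suitable gains and step-size, the squared distance to the optimum is $O(k^{-\cos\theta})$, where $\theta$ is the angle of the numerical range of the Laplacian. Conversely, the exponent is strictly less than $1$ whenever the Laplacian is non-symmetric. Retuning the gains, adding stable linear filters and averaging the iterates do not remove this loss. For normal Laplacians, our two bounds on the exponent agree within a factor $\sqrt2$. On the directed cycle with $n$ agents, accuracy $\epsilon$ takes $\epsilon^{-\Theta(n)}$ iterations as $\epsilon\to0$, whereas vanishing step-sizes need $O(1/\epsilon)$. The hard instances for $K$ iterations have bounded data and dimension $O(\log^2K)$. The upper bound extends to linear equality constraints and strictly feasible smooth convex inequality constraints.

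## 1 INTRODUCTION

In distributed constrained optimal consensus, agents with private objectives and private constraints try to agree on the best commonly feasible point. Early algorithms use vanishing step-sizes (Nedić et al., 2010). Later ones integrate the disagreement between neighbors, which permits a constant step-size (Kia et al., 2015; Liu & Wang, 2015; Shi et al., 2015).

The paper *Distributed Constrained Optimal Consensus Under a Directed Graph*, cited below as (DCOC), brings this design to balanced directed graphs with local constraints, using only relative states. Its motivation is that constant step-sizes should be faster than vanishing ones. However, its $O(1/k)$ rate concerns averaged optimality residuals, and does not say how soon the agents are close to the optimal solution. We study that question in the worst case and find that the expected ordering is reversed.

### 1.1 RELATED WORK

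We divide the relevant results into three groups.

**Constrained algorithms under directed graphs:** Vanishing step-sizes are used in (Xi & Khan, 2016; Mai & Abed, 2019). Other methods exchange auxiliary variables (Pang, 2018b; Shahriari-Mehr et al., 2021) or run an inner consensus loop (Khatana & Salapaka, 2023). The closest work is (DCOC), whose algorithms and Lyapunov function we use. Saddle-point dynamics can be unstable under a balanced directed graph, and a suitable gain restores stability (Gharesifard & Cortés, 2014). The loss found here persists for all gains.

**Influence of the graph on the rate:** In the complexity bounds of (Liang et al., 2023; Kovalev et al., 2024), a non-symmetric network contributes multiplicative factors and leaves the power of $k$ unchanged. Sublinear rates for distributed dual methods are obtained in (Pang, 2018a) when the dual iterates are bounded. In our examples a small multiplier exists, but the dual iterates move far away from it.

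**Worst-case constructions:** Prescribing a trajectory and then fitting a convex problem to it is the interpolation approach of (Taylor et al., 2017), which rests on cyclic monotonicity (Rockafellar, 1966). Rotating trajectories give counterexamples for the heavy-ball method in (Goujaud et al., 2023). Angles of Laplacians are used for linear synchronization in (Wang et al., 2024). We combine these ideas with an explicit expanding spiral.

### 1.2 CONTRIBUTION

To our knowledge, it was not known that a fixed directed graph can lower the convergence exponent of a convergent optimal consensus algorithm. We prove the following for strongly connected balanced graphs and smooth strongly convex problems that have multipliers.

**Case with set constraints:** Let $\rho^*$ be the dimension-free worst-case exponent of the squared error of the algorithm in (DCOC), with gains and step-size as in Theorem 3.4. Theorems 3.4 and 3.6 give
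$$
(1+\tan^2\theta)^{-1/2}\le\rho^*\le(1+\tfrac12\tan^2\vartheta)^{-1/2}.
$$
The angles $\theta$ and $\vartheta$ depend only on the graph. They coincide for normal Laplacians, and are positive exactly when the Laplacian is non-symmetric. Hence the dimension-free $O(1/k)$ rate holds if and only if the graph is undirected. The slow examples apply to a whole class of integral protocols, including PG-EXTRA. In contrast, vanishing step-sizes attain $O(1/k)$ on all these graphs (Proposition 3.8).

**Case with general constraints:** For a small enough step-size, the rate $O(k^{-\cos\theta})$ persists with linear equalities and strictly feasible smooth convex inequalities (Theorem 4.3). We do not assume bounds on the inequality multipliers or constraint gradients along the trajectory, as Assumption 4.3 of (DCOC) does.

## 2 BACKGROUND AND PROBLEM STATEMENT

### 2.1 GRAPH THEORY

Let $a_{ij}\ge0$ be the weight with which agent $i$ senses agent $j$. The Laplacian is given by $(\mathcal Lx)_i=\sum_{j=1}^na_{ij}(x_i-x_j)$. We call the graph undirected if $\mathcal L=\mathcal L^T$. Matrices of size $n\times n$ act on stacked vectors through the Kronecker product.

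**Assumption 2.1** *The graph has $n\ge2$ nodes, is strongly connected, and satisfies $\mathcal L^T\mathbf 1=\mathbf 0$.*

Let $S=\frac12(\mathcal L+\mathcal L^T)$, let $\lambda_2$ be its smallest positive eigenvalue, and let $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$. With $\dagger$ denoting the pseudo-inverse,
$$
\mathcal L=S^{1/2}(I+J)S^{1/2},\qquad J=\tfrac12(S^\dagger)^{1/2}(\mathcal L-\mathcal L^T)(S^\dagger)^{1/2}=-J^T. \tag{1}
$$
We define
$$
\begin{aligned}
\theta&=\arctan\|J\|=\max\{|\arg (v^H\mathcal Lv)|:\ v\in\mathbb C^n,\ \Pi v\ne0\},\\
\vartheta&=\sup\{|\arg\lambda|:\ \lambda\neq0\text{ is an eigenvalue of }D\mathcal L\text{ for some positive diagonal }D\}.
\end{aligned}
$$

### 2.2 MAIN LEMMAS

We write $\iota=\sqrt{-1}$ and $\Delta a_k=a_{k+1}-a_k$. The following lemmas are proved in Appendices A.1–A.3.

**Lemma 2.1** *Under Assumption 2.1:*

*(1) $\vartheta\le\theta<\pi/2$, and $\vartheta=\theta$ if $\mathcal L$ is normal.*

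*(2) $\vartheta>0$ if and only if $\mathcal L\ne\mathcal L^T$.*

*(3) If $0<\vartheta'<\vartheta$, there is $v\in\mathbb C^n$ such that every $v_i\overline{(\mathcal Lv)_i}$ is nonzero and has argument in $[\vartheta',\pi/2)$.*

**Lemma 2.2** *Let $V_0\ge V_1\ge\dots\ge0$ and $d_k=V_k-V_{k+1}$. Let $J$ be skew-symmetric with $\|J\|\le\tan\theta$. Suppose that vectors $e_k,\hat e_k$ and scalars $\pi_k$ satisfy*
$$
\begin{aligned}
d_k&\ge\|\Delta e_k\|^2+\tfrac12\|\Delta\hat e_k\|^2,\qquad |\pi_k|\le C_0\|e_k\|\sqrt{V_k},\\
V_k&\le-\langle(I+J)e_k,\Delta e_k\rangle-\langle\hat e_k,\Delta\hat e_k\rangle+\Delta\pi_k+C_0\sqrt{d_kV_k}.
\end{aligned} \tag{2}
$$
*Then, with $C$ depending only on $C_0$,*
$$
(k+1)V_k+\|e_k\|^2+\|\hat e_k\|^2\le C\,(V_0+\|e_0\|^2+\|\hat e_0\|^2)\,(k+1)^{1-\cos\theta}.
$$

For the next lemma, let $\mathcal H$ be the complex space $L^2((0,\infty),e^{-r}dr)$, with inner product $(\cdot,\cdot)$ linear in its first argument.

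**Lemma 2.3** *Let $\chi>0$ and $\rho\in(0,1)$ satisfy $\rho^2(1+\chi^2/2)>1$. Put $\beta=(1-\rho)/2$ and $\omega=\rho\chi/4$, and define the spiral $Y(t)\in\mathcal H$ by $Y(t)(r)=t^{\beta+\iota\omega r}$. For every $\chi'\ge\chi$ there are $\bar h,\varepsilon>0$ such that*
$$
\Gamma(t,s)=-\mathrm{Re}\big[(1+\iota\chi')(\dot Y(t),Y(s))\big]
$$
*satisfies, for all $s,t>0$,*
$$
\Gamma(t,s)-\Gamma(s,s)\le\bar h\,(t^{-\rho}-s^{-\rho})-\varepsilon\,(t^{-\rho/2}-s^{-\rho/2})^2. \tag{3}
$$

The curve $Y$ is smooth, and the norm of its $j$-th derivative is a constant multiple of $t^{\beta-j}$.

### 2.3 CONVEX SET ANALYSIS

For a nonempty closed convex set $\Omega$, the projection $P_\Omega$ is nonexpansive. For $\mu\in\Omega$,
$$
\mu=P_\Omega(s)\iff\langle s-\mu,z-\mu\rangle\le0\ \text{ for all }z\in\Omega\iff s-\mu\in N_\Omega(\mu), \tag{4}
$$
where $N_\Omega$ is the normal cone. If $\Omega$ is the convex hull of finitely many points, it suffices to test those points.

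## 3 CONVERGENCE EXPONENT WITH SET CONSTRAINTS

### 3.1 PROBLEM STATEMENT

Agent $i$ knows a function $f_i:\mathbb R^p\to\mathbb R$ and a closed convex set $\Omega_i$. The agents solve
$$
\min\sum_{i=1}^nf_i(x),\qquad s.t.\ x\in\bigcap_{i=1}^n\Omega_i. \tag{5}
$$

**Assumption 3.1** *Each $f_i$ is $m$-strongly convex and has an $M$-Lipschitz gradient.*

**Assumption 3.2** *Problem (5) has a solution $x^*$ and multipliers $w_i^*$ with $\sum_iw_i^*=0$ and $-\nabla f_i(x^*)-w_i^*\in N_{\Omega_i}(x^*)$.*

For stacked vectors, write $f(x)=\sum_if_i(x_i)$, $\Omega=\prod_i\Omega_i$, $\mathbf x^*=\mathbf 1\otimes x^*$, and
$$
D_0^2=\|x(0)-\mathbf x^*\|^2+\|w^*\|^2.
$$

**Definition 3.3** *Fix the graph, $m$, $M$ and an algorithm. The convergence exponent $\rho^*$ is the supremum of those $\rho\in[0,1]$ for which a single constant $C$ gives $\|x(k)-\mathbf x^*\|^2\le CD_0^2(k+1)^{-\rho}$ for all $k$, $p$, $x(0)$, and all problems satisfying Assumptions 3.1 and 3.2.*

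### 3.2 ALGORITHM AND UPPER BOUND

With $\alpha=\mathrm{diag}(\alpha_i)$ and $w(0)=0$, the algorithm of (DCOC) is
$$
\begin{aligned}
\mu(k)&=P_\Omega\big(x(k)-\alpha(\mathcal Lx(k)+\nabla f(x(k))+w(k))\big),\\
x(k+1)&=x(k)+T(\mu(k)-x(k)),\qquad w(k+1)=w(k)+T\mathcal Lx(k).
\end{aligned} \tag{6}
$$
Here and in Section 4, the signs are those used in the stability analysis of (DCOC). Put $\bar\alpha=\max_i\alpha_i$ and $\sigma=m-1/\min_i\alpha_i$.

**Theorem 3.4** *Under Assumptions 2.1, 3.1 and 3.2, let $\alpha_i>1/m$ for all $i$, and let*
$$
0<T\le\min\Big\{\frac12,\ \frac{\sigma}{4\bar\alpha M^2},\ \frac{\lambda_2}{2\bar\alpha\|\mathcal L\|^2}\Big\}. \tag{7}
$$
*Then algorithm (6) satisfies*
$$
\|x(k)-\mathbf x^*\|^2\le CD_0^2(k+1)^{-\cos\theta},\qquad\|w(k)-w^*\|^2\le CD_0^2(k+1)^{1-\cos\theta},
$$
*where $C$ depends only on $\mathcal L,m,M,\alpha,T$.*

*Proof:* See Appendix A.4. ∎

### 3.3 LOWER BOUND

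The variable $u=w+\mathcal Lx$ obeys $\Delta u(k)=T\mathcal L\mu(k)$. This is dual ascent with the preconditioner $\mathcal L$. We show that the skew part of $\mathcal L$ can drive $u$ along the expanding spiral of Lemma 2.3. Only the integrator matters for this effect, so we treat a larger class of algorithms.

**Definition 3.5** *An algorithm is an integral protocol if, for the objectives $f_i(x)=\frac m2\|x-c_i\|^2$, it generates $\mu(k)=P_\Omega(s(k))$ with*
$$
s(k)=E\Big(c-\kappa'\mathcal Lx(0)-\kappa\mathcal L\sum_{j=0}^{k-1}\mu(j)\Big)+\sum_{l\ge1}H_l\,\mu(k-l), \tag{8}
$$
*where $\mu(j)=x(0)$ for $j<0$. Here $E=\mathrm{diag}(E_i)$ is positive, $\kappa>0$ and $\kappa'\in\mathbb R$. The real $n\times n$ matrices $H_l$ decay geometrically and satisfy $(E+\sum_lH_l)\mathbf 1=\mathbf 1$. These parameters do not depend on $p$, $c$, $\Omega$ or $x(0)$.*

The filter $H_l$ may be designed with full knowledge of the graph. Two examples are the following.

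- Algorithm (6), for any $\alpha_i>0$ and $0<T\le1$, has $E=m\alpha$, $\kappa=T/m$, $\kappa'=1/m$ and $H_l=T(1-T)^{l-1}(I-E)$.
- PG-EXTRA (Shi et al., 2015), with step-size $a$ and mixing matrices $I-h\mathcal L$ and $I-\frac h2\mathcal L$, has $E=maI$, $\kappa=\kappa'=h/(2ma)$, $H_1=I-\frac h2\mathcal L-E$, and $H_l=0$ for $l>1$.

**Theorem 3.6** *Let Assumption 2.1 hold with $\mathcal L\ne\mathcal L^T$. Fix any integral protocol and any $\rho$ with*
$$
(1+\tfrac12\tan^2\vartheta)^{-1/2}<\rho<1.
$$
*There are $\varepsilon_0,C>0$ such that, for every $K\ge2$, there is a problem (5) with $f_i(x)=\frac m2\|x-c_i\|^2$ and an initial state with the following properties.*

*(1) The dimension is $p\le C\log^2K$. The sets $\Omega_i$ are polytopes, and these sets and the points $c_i$ lie in the unit ball.*

*(2) Assumption 3.2 holds, $D_0\le1$, and $x(0)=\mu(0)$.*

*(3) For every agent $i$, every $k\le K$, and every convex combination $\hat x$ of $\mu_i(0),\dots,\mu_i(k)$,*
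$$
\|\hat x-x^*\|^2\ge\varepsilon_0(k+1)^{-\rho}.
$$

*Proof:* See Appendix A.5. ∎

On these instances, the state $x_i(k)$ of (6) is such a convex combination, as is any weighted average of its past values. Theorems 3.4 and 3.6 and Lemma 2.1 therefore give the following.

**Corollary 3.7** *Under Assumption 2.1, algorithm (6) with gains and step-size as in Theorem 3.4 satisfies*
$$
\cos\theta\le\rho^*\le(1+\tfrac12\tan^2\vartheta)^{-1/2}.
$$
*In particular, $\rho^*=1$ if and only if the graph is undirected. If $\mathcal L$ is normal, then $\cos\theta\le\rho^*\le\sqrt2\cos\theta$.*

For comparison, consider the projected consensus method of (Nedić et al., 2010), which also uses only relative states:
$$
z(k)=x(k)-h\mathcal Lx(k),\qquad x(k+1)=P_\Omega\big(z(k)-\eta_k\nabla f(z(k))\big). \tag{9}
$$
The next bound follows from a standard argument and serves only as a benchmark.

**Proposition 3.8** *Under Assumptions 2.1, 3.1 and 3.2, take $h=\lambda_2/\|\mathcal L\|^2$ and $\eta_k=2/(m(k+4M^2/m^2))$. Then (9) satisfies $\|x(k)-\mathbf x^*\|^2\le CD_0^2/(k+1)$, where $C$ depends only on $\mathcal L,m,M$.*

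*Proof:* See Appendix A.6. ∎

## 4 CONVERGENCE EXPONENT WITH GENERAL CONSTRAINTS

### 4.1 PROBLEM STATEMENT

We now consider
$$
\min\sum_{i=1}^nf_i(x),\qquad s.t.\ x\in\Omega_i,\ \ g_i(x)\le0,\ \ A_ix=b_i,\quad i=1,\dots,n. \tag{10}
$$
Let $g$, $A$ and $b$ denote the stacked constraint data, and let $\nabla g$ be the transposed Jacobian of $g$.

**Assumption 4.1** *The components of $g$ are convex, and $\nabla g$ is $M_g$-Lipschitz. There are $\varsigma>0$ and a feasible point $\bar x$ at which every component of every $g_i$ is at most $-\varsigma$.*

**Assumption 4.2** *The solution $x^*$ of (10) has multipliers $w^*$, $\gamma^*\ge0$ and $\nu^*$ such that $\sum_iw_i^*=0$, $\langle\gamma^*,g(\mathbf x^*)\rangle=0$, and*
$$
-\big(\nabla f(\mathbf x^*)+w^*+\nabla g(\mathbf x^*)\gamma^*+A^T\nu^*\big)\in N_\Omega(\mathbf x^*).
$$

### 4.2 ALGORITHM AND UPPER BOUND

We use the second algorithm of (DCOC), with unit multiplier gains and with $w,\gamma,\nu$ initially zero. Omitting the index $k$, it reads
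$$
\begin{aligned}
\mu&=P_\Omega\big(x-\alpha(\mathcal Lx+\nabla f(x)+w+\nabla g(x)\gamma+A^T(\nu+Ax-b))\big),\\
\Delta x&=T(\mu-x),\qquad\Delta w=T\mathcal Lx,\qquad\Delta\nu=T(Ax-b),\\
\Delta\gamma&=T\big([\gamma+g(x)+\nabla g(x)^T(\mu-x)]^+-\gamma\big).
\end{aligned} \tag{11}
$$

**Theorem 4.3** *Under Assumptions 2.1, 3.1, 4.1 and 4.2, let $\alpha_i>1/m$ for all $i$. Let $B$ bound*
$$
M_g,\ \ \|A\|,\ \ \|g(\mathbf x^*)\|,\ \ \|\nabla g(\mathbf x^*)\|,\ \ 1/\varsigma,\ \ f(\mathbf 1\otimes\bar x)-f(\mathbf x^*),\ \ D_0,\ \ \|\gamma^*\|,\ \ \|\nu^*\|.
$$
*There is $T_0>0$, depending only on $\mathcal L,m,M,\alpha,B$, such that for $0<T\le T_0$ algorithm (11) satisfies*
$$
\|x(k)-\mathbf x^*\|^2\le C(k+1)^{-\cos\theta}.
$$
*The constant $C$ depends only on the same quantities and $T$.*

*Proof:* See Appendix A.7. ∎

Since (10) contains (5), the lower bound of Theorem 3.6 also applies to (11).

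## 5 NUMERICAL VALUES

The Laplacian of the directed cycle is normal, with eigenvalues $1-e^{2\pi\iota j/n}$. Hence $\theta=\vartheta=\frac\pi2-\frac\pi n$, and Corollary 3.7 gives
$$
\sin\frac\pi n\le\rho^*\le\Big(1+\frac12\cot^2\frac\pi n\Big)^{-1/2}\le\sqrt2\,\sin\frac\pi n.
$$
The table evaluates the first two expressions. No simulation is involved.

| Graph | $\theta$ | Exponent of (6) | Exponent of (9) |
|---|---|---|---|
| Undirected | $0$ | $1$ | $1$ |
| Directed cycle, $n=3$ | $30^\circ$ | $[0.866,\ 0.926]$ | $1$ |
| Directed cycle, $n=10$ | $72^\circ$ | $[0.309,\ 0.418]$ | $1$ |
| Directed cycle, $n=20$ | $81^\circ$ | $[0.156,\ 0.219]$ | $1$ |
| Directed cycle, $n=100$ | $88.2^\circ$ | $[0.031,\ 0.045]$ | $1$ |

The cycle with 20 agents is one of the test graphs in (DCOC). On this graph, for small $\epsilon$, algorithm (6) needs more than $\epsilon^{-4.5}$ iterations in the worst case to reach squared error $\epsilon$. Algorithm (9) needs $O(1/\epsilon)$.

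This does not contradict the residual rate in (DCOC). Inequality (15) below shows that the squared residuals are summable. They can therefore be much smaller than the squared error.

## 6 CONCLUSION

In this paper, we have shown that integral protocols lose the dimension-free $O(1/k)$ rate under every strongly connected balanced graph that is not undirected. For algorithm (6) and normal Laplacians, the exponent is determined within a factor $\sqrt2$. Its exact value remains open. The lower bound is a worst-case statement over problems of slowly growing dimension, so it does not describe the eventual rate on one fixed problem. It also does not cover time-varying gains or algorithms outside Definition 3.5.

# A APPENDIX

The constant $C$ may change from line to line. It never depends on $k$, $K$ or $p$.

## A.1 PROOF OF LEMMA 2.1

(1) If $D\mathcal Lv=\lambda v$ with $\lambda\ne0$, then $v^H\mathcal Lv=\lambda\,v^HD^{-1}v$, so $|\arg\lambda|\le\theta$. If $\mathcal L$ is normal, its numerical range is the convex hull of its eigenvalues, which gives equality.

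(2) If $\mathcal L=\mathcal L^T$, then $\theta=0$. Suppose that $\mathcal L\ne\mathcal L^T$. Balance then forces $n\ge3$.

For a set $X$ of three nodes with complement $O$, let
$$
\mathcal L'=\mathcal L_{XX}-\mathcal L_{XO}\mathcal L_{OO}^{-1}\mathcal L_{OX},
$$
with $\mathcal L'=\mathcal L$ if $n=3$. By strong connectivity, $\mathcal L_{OO}$ is a nonsingular M-matrix, so its inverse is nonnegative. Thus $\mathcal L'$ has nonpositive off-diagonal entries. Its row and column sums are zero.

Let $a,a'\perp\mathbf 1$ be supported on $X$, and put $v=\mathcal L^\dagger a$ and $v'=\mathcal L^\dagger a'$. Then $\mathcal L'v_X=a_X$ and $\mathcal L'v'_X=a'_X$, so $a'^T\mathcal L^\dagger a=v_X^T\mathcal L'v'_X$. If every $\mathcal L'$ were symmetric, taking $a=\mathbf e_i-\mathbf e_1$ and $a'=\mathbf e_j-\mathbf e_1$ would show that $\mathcal L^\dagger$, and hence $\mathcal L$, is symmetric. So some $\mathcal L'$ is non-symmetric. Label its nodes $1,2,3$.

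The skew part $J'$ of this $\mathcal L'$ has zero row sums, so all its off-diagonal entries have the same nonzero modulus. The edge weights $s_{12},s_{23},s_{31}$ of the symmetric part $S'$ are therefore positive. Following the classical star–triangle transformation, put
$$
d_i=\frac{s_{12}s_{23}+s_{23}s_{31}+s_{31}s_{12}}{s_{jl}}\quad\text{for }\{i,j,l\}=\{1,2,3\},\qquad D'=\mathrm{diag}(d).
$$
Then $S'=D'-dd^T/(\mathbf 1^Td)$. On the invariant plane $d^Tv=0$, we have $D'^{-1}\mathcal L'=I+D'^{-1}J'$. The last term is nonzero and skew-adjoint for the inner product defined by $D'$. Hence $\det(\mathcal L'-\lambda D')$ has a non-real root.

At $\delta=0$, the polynomial $\det(\mathcal L-\lambda\,\mathrm{diag}(D',\delta I))$ equals $\det\mathcal L_{OO}\det(\mathcal L'-\lambda D')$. By Hurwitz's theorem, it still has a non-real root for small $\delta>0$. Thus $\vartheta>0$.

(3) Conjugating if necessary, choose an eigenvector $D\mathcal Lv=\lambda v$ with $-\pi/2<\arg\lambda<-\vartheta'$. If $v$ has no zero entry, it has the required property. Otherwise, let $Z$ be its zero set and $X$ the complement. For large $t>0$, define $v'_X=\mathbf 1$ and
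$$
v'_Z=(t\lambda I-\mathcal L_{ZZ})^{-1}\mathcal L_{ZX}\mathbf 1=\sum_{j\ge0}(t\lambda)^{-j-1}\mathcal L_{ZZ}^j\mathcal L_{ZX}\mathbf 1.
$$
Suppose that $i\in Z$ is at directed distance $j+1$ from $X$. In entry $i$, the coefficients before the $j$-th vanish. The $j$-th is a nonempty sum of products of equal sign, one for each shortest path. So $v_i'\ne0$ for large $t$.

Now put $\tilde v=v+\delta v'$. For $i\in Z$, we have $(\mathcal L\tilde v)_i/\tilde v_i=t\lambda$. For $i\in X$, this ratio tends to $\lambda/D_{ii}$ as $\delta\to0$. Thus $\tilde v$ works for small $\delta>0$. ∎

## A.2 PROOF OF LEMMA 2.2

Let $\rho=\cos\theta$, $\tau_k=k+k_0$ with $k_0\ge1$, and $R_k^2=\|e_k\|^2+\|\hat e_k\|^2$. Define
$$
\hat U_k=\tau_kV_k+\tfrac12R_k^2,\qquad U_k=\hat U_k-\rho\pi_k.
$$
Since $R_k\sqrt{V_k}\le\hat U_k/\sqrt{\tau_k}$, we have $|U_k-\hat U_k|\le C_0\hat U_k/\sqrt{\tau_k}$. Fix $k_0$ so that $\frac12\hat U_k\le U_k\le2\hat U_k$.

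We have $\Delta(\tau_kV_k)=V_k-(\tau_k+1)d_k$ and $\frac12\|\Delta e_k\|^2+\frac12\|\Delta\hat e_k\|^2\le d_k$. Applying the last inequality of (2) to the portion $\rho V_k$ of $V_k$ gives
$$
\Delta U_k\le(1-\rho)V_k-\tau_kd_k+\langle((1-\rho)I-\rho J)e_k,\Delta e_k\rangle+(1-\rho)\langle\hat e_k,\Delta\hat e_k\rangle+C_0\sqrt{d_kV_k}.
$$
Because $J$ is skew-symmetric,
$$
\|((1-\rho)I-\rho J)e_k\|^2\le\big((1-\rho)^2+\sin^2\theta\big)\|e_k\|^2=2(1-\rho)\|e_k\|^2.
$$
By the Cauchy–Schwarz inequality, the two inner products sum to at most $\sqrt{2(1-\rho)}\,R_k\sqrt{d_k}$. Maximizing over $\sqrt{d_k}$ yields
$$
\Delta U_k\le(1-\rho)V_k+\frac{\big(\sqrt{2(1-\rho)}\,R_k+C_0\sqrt{V_k}\big)^2}{4\tau_k}\le\Big(\frac{1-\rho}{\tau_k}+\frac C{\tau_k^{3/2}}\Big)\hat U_k.
$$
Replacing $\hat U_k$ by $U_k$ changes only $C$. Since $\sum_k\tau_k^{-3/2}<\infty$, multiplying the resulting inequalities gives $U_k\le CU_0(k+1)^{1-\rho}$. ∎

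## A.3 PROOF OF LEMMA 2.3

Let $y=\omega\log(s/t)$. Direct integration gives $(Y(t),Y(s))=(ts)^\beta/(1+\iota y)$. Hence
$$
\Gamma(t,s)=-\frac{\partial}{\partial t}\Big[(ts)^\beta\frac{1+\chi'y}{1+y^2}\Big]=t^{-\rho}\Big(\frac st\Big)^\beta\,\frac{A-By-(\omega\chi'+\beta)y^2-\beta\chi'y^3}{(1+y^2)^2},
$$
where, in this proof, $A=\omega\chi'-\beta$ and $B=2\omega+\beta\chi'$. The hypothesis on $\rho$ gives
$$
\rho A-(\beta^2+2\omega^2)\ge\frac{\rho^2\chi^2}8-\frac{1-\rho^2}4>0.
$$
Thus $A>0$ and $\lambda:=(\beta^2+2\omega^2)/(\rho A)$ lies in $(0,1)$.

For $y\ge0$, the numerator of the fraction in $\Gamma$ is at most $A-By$. For $y<0$, it is at most $(A-By)(1+y^2)$, because $\beta\chi'\le B$. In both cases the fraction is at most $\max\{A-By,0\}\le Ae^{-By/A}$. Since $\beta-B\omega/A=-\lambda\rho$, we obtain
$$
\Gamma(t,s)\le A\,(t^{-\rho})^{1-\lambda}(s^{-\rho})^\lambda,\qquad\Gamma(s,s)=As^{-\rho}.
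$$
We now use the refined Young inequality (Kittaneh & Manasrah, 2010): for $a,b>0$,
$$
a^{1-\lambda}b^\lambda\le(1-\lambda)a+\lambda b-\min\{\lambda,1-\lambda\}(\sqrt a-\sqrt b)^2.
$$
For $\lambda\le\frac12$, the right side equals $(1-2\lambda)a+2\lambda\sqrt{ab}$, so this follows from the weighted AM–GM inequality. The other case is symmetric. Thus (3) holds with $\bar h=A(1-\lambda)$ and $\varepsilon=A\min\{\lambda,1-\lambda\}$. ∎

## A.4 PROOF OF THEOREM 3.4

We omit the index $k$ and mark time $k+1$ by a superscript $+$. The function $\phi(x)=f(x)-\frac12x^T\alpha^{-1}x$ is $\sigma$-strongly convex and has an $M$-Lipschitz gradient. Put
$$
y=\nabla\phi(x),\qquad u=w+\mathcal Lx,\qquad r=\mu-x.
$$
Then $\Pi u=u$, $\Delta u=T\mathcal L\mu$, $\Delta x=Tr$ and $\mu=P_\Omega(-\alpha(y+u))$. Hence $(x,\mu)$ minimizes
$$
\Lambda_k(a,a')=\phi(a)+\tfrac12a'^T\alpha^{-1}a'+\langle y,a'-a\rangle+\langle u,a'\rangle \tag{12}
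$$
over $\mathbb R^{np}\times\Omega$. Define $V_k=f(\mathbf x^*)-\Lambda_k(x,\mu)$. This is the Lyapunov function of (DCOC), written as a duality gap.

*Bounds on $V_k$.* Since $\Lambda_k(\mathbf x^*,\mathbf x^*)=f(\mathbf x^*)$, strong convexity gives
$$
V_k\ge\frac\sigma2\|x-\mathbf x^*\|^2+\frac1{2\bar\alpha}\|\mu-\mathbf x^*\|^2. \tag{13}
$$
Let $\Lambda_*$ be (12) with $y^*=\nabla\phi(\mathbf x^*)$ and $w^*$ in place of $y$ and $u$. By Assumption 3.2, its minimum is $f(\mathbf x^*)$. Therefore
$$
V_k\le\Lambda_*(x,\mu)-\Lambda_k(x,\mu)=-\langle y-y^*,r\rangle-\langle u-w^*,\mu\rangle. \tag{14}
$$
In the last term, $\mu$ may be replaced by $\mu-\mathbf x^*$. Nonexpansiveness gives $\|\mu(0)-\mathbf x^*\|\le CD_0$, so $V_0\le CD_0^2$.

*Decrease of $V_k$.* We have $\Lambda_k(x^+,\mu^+)\ge\Lambda_k(x,\mu)+\|\Delta\mu\|^2/(2\bar\alpha)$ and $\mu^+-x^+=(1-T)r+\Delta\mu$. Thus $d_k=V_k-V_{k+1}$ satisfies
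$$
d_k\ge\langle\Delta y,(1-T)r+\Delta\mu\rangle+T\langle\mathcal L\mu,\mu^+\rangle+\frac{\|\Delta\mu\|^2}{2\bar\alpha}.
$$
Here $\langle\Delta y,r\rangle\ge T\sigma\|r\|^2$ and $\|\Delta y\|\le TM\|r\|$. By Young's inequality and (7), the first term is at least $\frac{T\sigma}4\|r\|^2-\frac1{4\bar\alpha}\|\Delta\mu\|^2$.

For the second term we complete a square, so that the step-size causes no loss in the exponent. Let $N=\frac12S^\dagger\mathcal L^T$ and $\tilde\mu=\mu+N\Delta\mu$. Since $2SN=\mathcal L^T$,
$$
\langle\mathcal L\mu,\mu^+\rangle=\tilde\mu^TS\tilde\mu-\tfrac14\Delta\mu^T\mathcal LS^\dagger\mathcal L^T\Delta\mu\ge\tilde\mu^TS\tilde\mu-\frac{\|\mathcal L\|^2}{4\lambda_2}\|\Delta\mu\|^2.
$$
Using (7) again,
$$
d_k\ge T\tilde\mu^TS\tilde\mu+\frac{T\sigma}4\|r\|^2+\frac1{8\bar\alpha}\|\Delta\mu\|^2. \tag{15}
$$
In particular, $\|r\|$, $\|\Pi\tilde\mu\|$, $\|\Pi\mu\|$ and $\|\Pi\mu^+\|$ are all at most $C\sqrt{d_k}$.

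*Application of Lemma 2.2.* Define
$$
\zeta=\mathcal L^\dagger(u-w^*)+TN\mu,\qquad e_k=T^{-1/2}S^{1/2}\zeta,\qquad\pi_k=\langle\mathcal L\zeta,N\mu\rangle.
$$
Then $\Delta\zeta=T\Pi\tilde\mu$, so $\|\Delta e_k\|^2=T\tilde\mu^TS\tilde\mu\le d_k$. Since $N=N\Pi$, inequality (13) gives $|\pi_k|\le C\|e_k\|\sqrt{V_k}$.

By (1), $\langle\mathcal L\zeta,\tilde\mu\rangle=\langle(I+J)e_k,\Delta e_k\rangle$. Substituting $u-w^*=\mathcal L\zeta-T\mathcal LN\mu$ yields
$$
\begin{aligned}
-\langle u-w^*,\mu\rangle&=-\langle(I+J)e_k,\Delta e_k\rangle+\Delta\pi_k-\langle\mathcal L\Delta\zeta,N\mu^+\rangle+T\langle\mathcal LN\mu,\mu\rangle\\
&\le-\langle(I+J)e_k,\Delta e_k\rangle+\Delta\pi_k+Cd_k.
\end{aligned} \tag{16}
$$
Also $|\langle y-y^*,r\rangle|\le C\sqrt{d_kV_k}$ and $d_k\le\sqrt{d_kV_k}$. Thus (14) and (16) give (2) with $\hat e_k=0$.

Since $\|e_0\|\le CD_0$, Lemma 2.2 and (13) prove the first bound. The second follows from $\|w-w^*\|\le C(\|e_k\|+\sqrt{V_k})$. ∎

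## A.5 PROOF OF THEOREM 3.6

Choose $\vartheta'\in(0,\vartheta)$ such that $\chi=\tan\vartheta'$ satisfies $\rho^2(1+\chi^2/2)>1$. Take $\beta,\omega,Y$ from Lemma 2.3. By Lemma 2.1, there is $v\in\mathbb C^n$ with
$$
\kappa E_i\,v_i\overline{(\mathcal Lv)_i}=\varpi_i(1+\iota\chi_i),\qquad\varpi_i>0,\quad\chi_i\ge\chi.
$$
Let $\Gamma_i$ and $\bar h_i$ be given by Lemma 2.3 with $\chi'=\chi_i$. For $k_0\ge1$ to be fixed later, put
$$
t_k=k_0+\max\{k,0\},\qquad\ell_k=t_k^{-\rho/2},\qquad\ell_\infty=0.
$$
For $k\ge0$, the differences $\ell_k-\ell_{k+1}$ decrease and are comparable to $t_k^{-1-\rho/2}$, uniformly in $k_0$. Also $t_k\le(1+l)t_{k-l}$ for $l\ge0$.

We first work in $\mathcal H\times\mathbb R^{n+2}$, using the real inner product $\mathrm{Re}(\cdot,\cdot)$ on $\mathcal H$. Superscripts $(1)$ and $(2)$ denote the two blocks. We prescribe $c$ and $\mu(k)$, set $x(0)=\mu(0)$, and compute $s(k)$ from (8). We then show that $q_i(k)=s_i(k)-\mu_i(k)$ satisfies the projection criterion (4).

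*Step 1: the spiral.* Set $\mu_i^{(1)}(k)=-v_i\dot Y(t_k)$. For $j\ge0$, let $R_j=Y(t_{j+1})-Y(t_j)-\dot Y(t_j)$, so that $\|R_j\|\le Ct_j^{\beta-2}$. Choose
$$
c_i^{(1)}=(\mathcal Lv)_i\Big[\kappa Y(t_0)+\kappa\sum_{j\ge0}R_j-\kappa'\dot Y(t_0)\Big].
$$
Balance gives $\sum_ic_i^{(1)}=0$. Substitution in (8) gives
$$
q_i^{(1)}(k)=\kappa E_i(\mathcal Lv)_iY(t_k)+\xi_i(k),
$$
where
$$
\xi_i(k)=\kappa E_i(\mathcal Lv)_i\sum_{j\ge k}R_j+v_i\dot Y(t_k)-\sum_{l\ge1}(H_lv)_i\dot Y(t_{k-l}).
$$
Both $\xi_i(k)$ and $\mu_i^{(1)}(k)$ tend to zero. Using the geometric decay of $H_l$ and $\beta-2=-\frac\rho2-\frac32$, we obtain
$$
\|\Delta\xi_i(k)\|+\|\Delta\mu_i^{(1)}(k)\|\le Ct_k^{\beta-2}\le Ck_0^{-1/2}(\ell_k-\ell_{k+1}), \tag{17}
$$
with $C$ independent of $k_0$.

*Step 2: a potential for each agent.* Define
$$
h_i(k)=\varpi_i\bar h_i\ell_k^2-\sum_{l\ge k}\langle\xi_i(l),\Delta\mu_i^{(1)}(l)\rangle.
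$$
By (17), the sum is at most $C\ell_k^2/k_0$ in absolute value. Since
$$
\langle\mu_i^{(1)}(j),\kappa E_i(\mathcal Lv)_iY(t_k)\rangle=\varpi_i\Gamma_i(t_j,t_k),
$$
we have, for $j>k$,
$$
\begin{aligned}
&\langle q_i^{(1)}(k),\mu_i^{(1)}(j)-\mu_i^{(1)}(k)\rangle-h_i(j)+h_i(k)\\
&\quad=\varpi_i\big[\Gamma_i(t_j,t_k)-\Gamma_i(t_k,t_k)-\bar h_i(\ell_j^2-\ell_k^2)\big]-\sum_{l=k}^{j-1}\langle\xi_i(l)-\xi_i(k),\Delta\mu_i^{(1)}(l)\rangle.
\end{aligned}
$$
For $j<k$, the same identity holds with $-\sum_{l=k}^{j-1}$ replaced by $+\sum_{l=j}^{k-1}$. In both cases, (17) bounds the sum by $C(\ell_j-\ell_k)^2/k_0$, while (3) controls the bracket.

Fix $k_0$ large enough. Then, for some $\varepsilon>0$ and all $j,k\ge0$,
$$
\langle q_i^{(1)}(k),\mu_i^{(1)}(j)-\mu_i^{(1)}(k)\rangle\le h_i(j)-h_i(k)-2\varepsilon(\ell_j-\ell_k)^2, \tag{18}
$$
$$
\varepsilon\ell_k^2\le h_i(k)\le C\ell_k^2,\qquad|\Delta h_i(k)|\le C(\ell_k-\ell_{k+1}). \tag{19}
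$$

*Step 3: cancelling the potentials.* The second block is the same for all agents, so it does not enter the integrator. For small $\delta>0$, set $\mu_i^{(2)}(k)=z(k)$ and $c_i^{(2)}=-\mathbf e_i/(\delta E_i)$, where
$$
z(k)=\Big(\delta h_1(k),\dots,\delta h_n(k),\ \delta\ell_k,\ \sqrt{1-\delta^2\ell_k^2-\delta^2\textstyle\sum_ih_i(k)^2}\,\Big)
$$
and $z(k)=z(0)$ for $k<0$. These are unit vectors converging to $z(\infty)=\mathbf e_{n+2}$. By (19), $\|z(j)-z(k)\|\le C\delta|\ell_j-\ell_k|$, with $C$ independent of $\delta$.

Since $\sum_l(H_l\mathbf 1)_i=1-E_i$, equation (8) gives
$$
q_i^{(2)}(k)=-\frac{\mathbf e_i}\delta-E_iz(k)+\xi_i'(k),\qquad\xi_i'(k)=\sum_{l\ge1}(H_l\mathbf 1)_i\big(z(k-l)-z(k)\big).
$$
We have $\|z(k-l)-z(k)\|\le C\delta\,l(1+l)^2t_k^{-1-\rho/2}$. Hence, for every $j\ne k$,
$$
\|\xi_i'(k)\|\le C\delta(\ell_k-\ell_{k+1})\le C\delta|\ell_j-\ell_k|.
$$
On the unit sphere, $-\langle z(k),z(j)-z(k)\rangle=\frac12\|z(j)-z(k)\|^2$. Therefore
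$$
\langle q_i^{(2)}(k),z(j)-z(k)\rangle\le-h_i(j)+h_i(k)+C\delta^2(\ell_j-\ell_k)^2.
$$
Adding (18) and taking $\delta$ small gives
$$
\langle q_i(k),\mu_i(j)-\mu_i(k)\rangle\le-\varepsilon(\ell_j-\ell_k)^2. \tag{20}
$$
By passing to the limit, (20) also holds for $j=\infty$, with $\mu_i(\infty)=x^*:=(0,\mathbf e_{n+2})$.

*Step 4: optimality of $x^*$.* Put $w_i^*=(mc_i^{(1)},0)$, so that $\sum_iw_i^*=0$. For every $j\ge0$, (19) gives
$$
\langle-\nabla f_i(x^*)-w_i^*,\mu_i(j)-x^*\rangle=m\Big[-\frac{h_i(j)}{E_i}+\frac12\|z(j)-z(\infty)\|^2\Big]\le m\Big[-\frac\varepsilon{E_i}+C\delta^2\Big]\ell_j^2\le0, \tag{21}
$$
after decreasing $\delta$ if necessary. We now fix $\delta$. Nothing so far depends on $K$.

*Step 5: reducing the dimension.* Write $\dot Y(e^\tau)=e^{(\beta-1)\tau}U(\tau)$, where $U(\tau)(r)=(\beta+\iota\omega r)e^{\iota\omega r\tau}$. Since $\|r^j\|_{\mathcal H}=\sqrt{(2j)!}\le2^jj!$, we have
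$$
\|U^{(j)}(\tau)\|\le C(j+1)!\,(2\omega)^j.
$$
On an interval of length $1/(8\omega)$, the Taylor polynomial with $j$ terms therefore approximates $U$ within $C2^{-j}$. Cover $[\log t_0,\log t_K]$ by $O(\log K)$ such intervals, and use $O(\log K)$ terms on each. For any fixed $\varepsilon'>0$, the Taylor coefficients then span a complex subspace $\mathcal U$ of dimension $O(\log^2K)$ with
$$
\mathrm{dist}(\dot Y(t_k),\mathcal U)\le\varepsilon't_K^{-4},\qquad0\le k\le K.
$$
Replace the first block of every vector by its orthogonal projection onto $\mathcal U$. Equation (8) is preserved by linearity. The identity $\sum_iw_i^*=0$ and inequality (21) are unchanged.

For $k\le K$, we have $\|q_i^{(1)}(k)\|\le Ct_K^{1/2}$. So, for $j\in\{0,\dots,K,\infty\}$, the left side of (20) changes by at most $C\varepsilon't_K^{-7/2}$. For $j\ne k$, its margin $\varepsilon(\ell_j-\ell_k)^2$ is at least $t_K^{-3}/C$. Thus the left side remains nonpositive if $\varepsilon'$ is small enough.

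*Step 6: the instance.* In $\mathcal U\times\mathbb R^{n+2}\cong\mathbb R^p$, where $p\le C\log^2K$, define
$$
\Omega_i=\mathrm{conv}\{x^*,\mu_i(0),\dots,\mu_i(K)\}.
$$
By (4) and Step 5, $\mu_i(k)=P_{\Omega_i}(s_i(k))$ for $k\le K$. By induction on $k$, the protocol generates exactly the prescribed points up to time $K$. By (21), $x^*$ is optimal and Assumption 3.2 holds.

Coordinate $n+1$ of the second block equals $\delta\ell_j\ge\delta\ell_k$ at $\mu_i(j)$ for $j\le k$, and equals zero at $x^*$. Hence every convex combination $\hat x$ of $\mu_i(0),\dots,\mu_i(k)$ satisfies
$$
\|\hat x-x^*\|^2\ge\delta^2(k+k_0)^{-\rho}\ge\delta^2k_0^{-\rho}(k+1)^{-\rho}.
$$
Finally, $c$, $x(0)$, $w^*$ and the sets $\Omega_i$ are bounded independently of $K$. Multiplying all of them by one small constant scales the trajectory by that constant and gives the required normalization. ∎

## A.6 PROOF OF PROPOSITION 3.8

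Let $e=x-\mathbf x^*$ and $\tilde e=z-\mathbf x^*=(I-h\mathcal L)e$. The choice of $h$ gives
$$
\|\tilde e\|^2\le\|e\|^2-h\lambda_2\|\Pi e\|^2,\qquad\|\Pi\tilde e\|\le\|\Pi e\|.
$$
We have $\mathbf x^*=P_\Omega(\mathbf x^*-\eta_k\nabla f(\mathbf x^*)-\eta_kw^*)$, $\Pi w^*=w^*$ and $\eta_k\le m/(2M^2)$. Nonexpansiveness and Young's inequality give
$$
\begin{aligned}
\|e^+\|^2&\le(1-m\eta_k)\|\tilde e\|^2+2\eta_k\|w^*\|\|\Pi e\|+2\eta_k^2\|w^*\|^2\\
&\le(1-m\eta_k)\|e\|^2+2\Big(1+\frac1{h\lambda_2}\Big)\eta_k^2\|w^*\|^2.
\end{aligned}
$$
With $\tau=k+4M^2/m^2$, this reads $\|e^+\|^2\le(1-2/\tau)\|e\|^2+C\|w^*\|^2/\tau^2$. If $Q\ge C\|w^*\|^2$ and $\|e\|^2\le Q/\tau$, then $\|e^+\|^2\le Q/(\tau+1)$. Induction, with $Q$ a large enough multiple of $D_0^2$, completes the proof. ∎

## A.7 PROOF OF THEOREM 4.3

Keep $\phi,u,r,\tilde\mu,e_k,\pi_k$ from Appendix A.4. Let $T\le\frac12$, so that $\gamma\ge0$ at all times. Now define
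$$
y=\nabla\phi(x)+\nabla g(x)\gamma,\qquad\hat\nu=\nu+Ax-b,\qquad\tilde g=g(x)+\nabla g(x)^Tr,\qquad\eta=[\gamma+\tilde g]^+-\gamma.
$$
Then $\Delta\gamma=T\eta$ and $\Delta\hat\nu=T(A\mu-b)$. Applying (4) to the nonnegative orthant, with test points $\gamma$ and $\gamma^*$, gives
$$
\langle\tilde g,\eta\rangle\ge\|\eta\|^2,\qquad-\langle\tilde g,\gamma-\gamma^*\rangle\le-\langle\eta,\gamma-\gamma^*\rangle+\langle\tilde g,\eta\rangle. \tag{22}
$$

*Bounds on $V_k$.* Add $\langle\gamma,g(a)\rangle+\langle\hat\nu,Aa'-b\rangle$ to (12), and define $V_k$ as before. The pair $(x,\mu)$ still minimizes $\Lambda_k$, and $\Lambda_k(\mathbf x^*,\mathbf x^*)\le f(\mathbf x^*)$. So (13) remains valid. As in (DCOC), the strictly feasible point controls $\gamma$: evaluating $\Lambda_k$ at $a=a'=\mathbf 1\otimes\bar x$ gives
$$
\varsigma\|\gamma\|_1\le f(\mathbf 1\otimes\bar x)-f(\mathbf x^*)+V_k. \tag{23}
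$$
Let $y^*=\nabla\phi(\mathbf x^*)+\nabla g(\mathbf x^*)\gamma^*$. Then $y-y^*=\nabla g(x)(\gamma-\gamma^*)+y^\circ$, where $\|y^\circ\|\le C\|x-\mathbf x^*\|$. By Assumption 4.2, the argument for (14) gives
$$
V_k\le-\langle y^\circ,r\rangle-\langle u-w^*,\mu\rangle-\langle\gamma-\gamma^*,\tilde g\rangle-\langle\hat\nu-\nu^*,A\mu-b\rangle. \tag{24}
$$
Together with nonexpansiveness, this bounds $V_0$ by a constant independent of $T$.

*Decrease of $V_k$.* Suppose inductively that $V_k\le V_0$. By (13) and (23), the quantities $x-\mathbf x^*$, $\mu-\mathbf x^*$ and $\gamma$ are bounded independently of $k$ and $T$. The same then holds for $\nabla g(x)$, $\tilde g$, $\eta$ and $\gamma^+$.

Write $\Delta y=T\nabla g(x)\eta+y'$, where $y'$ is the increment from $x$ to $x^+$ of the gradient of $\phi+\langle\gamma^+,g\rangle$. Then
$$
\langle y',r\rangle\ge T\sigma\|r\|^2,\qquad\|y'\|\le CT\|r\|,\qquad\|g(x^+)-g(x)-T\nabla g(x)^Tr\|\le CT^2\|r\|^2.
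$$
As in Appendix A.4,
$$
d_k\ge T\langle\eta,g(x^+)\rangle+\langle\Delta y,(1-T)r+\Delta\mu\rangle+T\langle\mathcal L\mu,\mu^+\rangle+T\langle A\mu-b,A\mu^+-b\rangle+\frac{\|\Delta\mu\|^2}{2\bar\alpha}.
$$
Inserting the preceding estimates and completing the same square gives
$$
\begin{aligned}
d_k\ge{}&T\tilde\mu^TS\tilde\mu+T\langle\tilde g,\eta\rangle+T\|A\mu-b\|^2+\big((1-T)T\sigma-CT^3\big)\|r\|^2\\
&+\Big(\frac1{2\bar\alpha}-CT\Big)\|\Delta\mu\|^2-CT\|\Delta\mu\|\big(\|\eta\|+\|r\|+\|A\mu-b\|\big),
\end{aligned}
$$
with $C$ independent of $T$. By Young's inequality and (22), there is $T_0>0$ such that, for $T\le T_0$,
$$
d_k\ge T\tilde\mu^TS\tilde\mu+\frac T2\big(\langle\tilde g,\eta\rangle+\|A\mu-b\|^2\big)+\frac{T\sigma}4\|r\|^2+\frac{\|\Delta\mu\|^2}{8\bar\alpha}. \tag{25}
$$
Thus $V_{k+1}\le V_k$, which closes the induction.

*Application of Lemma 2.2.* Put $\hat e_k=T^{-1/2}(\gamma-\gamma^*,\hat\nu-\nu^*)$, so that $\Delta\hat e_k=T^{1/2}(\eta,A\mu-b)$. By (22) and (25),
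$$
d_k\ge\|\Delta e_k\|^2+\tfrac12\|\Delta\hat e_k\|^2,\qquad\langle\tilde g,\eta\rangle\le2d_k/T.
$$
Inequality (25) implies (15), so (16) still holds. The bound on $\pi_k$ follows from (13) as before, and $|\langle y^\circ,r\rangle|\le C\sqrt{d_kV_k}$. Substituting (16) and (22) into (24) gives (2). Lemma 2.2 and (13) complete the proof. ∎
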